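# A product form for payoff-aware routing in skill-based queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study queueing systems in which each customer needs a compatible server and the payoff of a service depends on the customer–server pair. We solve exactly a family of dynamic routing policies: a type-$i$ customer becomes eligible for server $j$ after waiting a time $\tau_{ij}$, and each server takes customers in the order in which they became eligible for it. For every compatibility graph and all offsets $\tau$, the stationary law is a Gibbs measure on the feasible set of the dual transport linear program. The classical first-come-first-served models are the case $\tau=0$. The matching rates are the gradient of a concave function of the offsets. The family reproduces the matching rates of every policy with finite mean queue length, and its queues are longer by at most a polynomial in the network size times a logarithm of the spare capacity. We also prove convergence to stationarity in polynomial time.

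## 1 Introduction

A contact center that routes a call has two aims. The call should reach an agent who handles it well, and it should do so soon. The same tension arises when organs or homes are allocated from a waiting list.

Van Kempen, Sanders, Sloothaak and Wolf [1] model the first aim by a mean payoff $\theta_{ij}$ for serving a type-$i$ customer at server $j$. They point out that the total payoff

$$\sum_{(ij)\in\mathcal L}\theta_{ij}\,\mathbb E D_{ij}(t),$$

where $D_{ij}(t)$ counts such services up to time $t$, is hard even to evaluate for a dynamic policy. Their learning algorithm routes at random, with rates taken from a transport linear program (LP). This makes the payoff computable, but gives up the pooling of servers. In their larger experiment, the oracle version of this scheme holds 329 customers on average. First-come-first-served with assignment to the longest idle server (FCFS–ALIS) holds 9, but it ignores payoffs. They leave the inclusion of waiting times to future work.

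We give a family of policies that pools servers, can be steered to any attainable matching rates, and is exactly solvable. A type-$i$ customer becomes eligible for server $j$ after waiting $\tau_{ij}$, and servers work in order of eligibility. A server with a nonzero offset that finds nobody eligible looks again after an exponential pause.

Suppose that all servers pause in this way and that $\tau_{ij}=\beta(\max_k\theta_{ik}-\theta_{ij})$. We prove that an affine image $(v,w)$ of the vector of waiting times has stationary density proportional to

$$\exp\Big(-\beta\Big(\sum_i\lambda_iv_i+\sum_j\mu_jw_j\Big)\Big)\quad\text{on}\quad\{v_i+w_j\ge\theta_{ij},\ w_j\ge0\}.\tag{1}$$

Here $\lambda_i$ and $\mu_j$ are the arrival and service rates. The exponent is the dual objective of the transport LP, and the support is its dual feasible set. The formula is exact at every stable load and every $\beta>0$.

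Three observations drive the analysis.

*Why the dual appears.* The customer last taken by server $j$ became eligible for it earlier than anyone still waiting. This gives one linear inequality per compatibility line, and these are the dual constraints.

*Why matching rates are areas.* Each assignment moves the state onto a facet of the dual polyhedron and then back inside. The rate of a line is the weighted area of its facet.

*How convexity controls delay.* The density (1) is log-concave. A facet of large area therefore limits the fluctuations across it. This yields both the comparison with arbitrary policies and the convergence rate.

### 1.1 Main contributions

**Stationary distribution.** Theorem 1 gives the stationary law for every graph and all offsets, together with a Burke-type output theorem. Queue lengths, waiting times and matching rates all follow from one partition function, which is a sum over spanning forests.

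**Achievable rates.** Theorem 2 shows that offsets are in bijection with the strictly positive feasible flows of the LP. The offsets for a target flow solve a concave maximization problem. The offsets in (1) use no arrival rates and lose at most $I/\beta$ payoff per unit time, where $I$ is the number of types.

**Near-optimal queue lengths.** Theorem 3 compares the family with all routing policies. If any policy attains certain matching rates with mean population $N$, then an offset policy attains the same rates with a mean queue per type of at most

$$1+e\,(L+J)(N+1)\ln\frac e{1-\rho}.$$

Here $L$ and $J$ count lines and servers, and $\rho$ is the largest server load. Random routing with the same rates holds at least $\rho/(1-\rho)$ customers.

**Finite-time behavior.** Theorem 4 proves polynomial-time convergence to stationarity. It determines $\mathbb ED_{ij}(t)$ up to a polynomially bounded error that does not grow with $t$.

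### 1.2 Related literature

Product forms are known for FCFS–ALIS [2], FCFS bipartite matching [3], redundancy systems [4] and FCFS matching queues [5]; see the survey [6]. In these models all servers rank customers in the same order. With offsets, different servers can rank the same two customers in opposite orders, so the order-independence argument of [6] does not apply. Under FCFS, payoffs can be influenced by changing the compatibility graph, as in Afèche, Caldentey and Gupta [7].

The closest policies to ours appear in two papers. Ding, McCormick and Nagarajan [8] rank customers by a waiting score plus a matching score, and analyze a fluid model with abandonment. Van Kempen, Anton and Sloothaak [9] study the stability of waiting-time thresholds on lines, with eligible customers served in order of arrival. Exact results for waiting-time-dependent service are available for a single customer type [10], using the head-of-line waiting time as the state. We know of no earlier exact stationary law for score or threshold policies on general graphs.

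Payoff losses of order $1/\beta$ are known for waiting lists [11], and logarithmic utility–delay tradeoffs go back to Neely [12]. We do not claim these orders as new. Comte, Mathieu, Varma and Bušić [13] reach the interior of the rate polytope in a related matching model by a convexity argument.

Tuning a product form through its partition function is an idea from [14, 15]. Our existence proof for offsets follows Minkowski's variational construction of a polytope with given facet areas. Exponential measures on a feasible set are used for optimization in [16].

### 1.3 Outline

Section 2 defines the model and the policies. Section 3 gives the stationary law, Section 4 the performance guarantees, and Section 5 an example. The proofs are in the appendices.

## 2 Model description

### 2.1 Arrival and service process

We use the model of [1]. There are customer types $\mathcal I$, servers $\mathcal J$ and compatibility lines $\mathcal L\subseteq\mathcal I\times\mathcal J$, of sizes $I$, $J$ and $L$. The neighborhoods $\mathcal S_i$ of type $i$ and $\mathcal C_j$ of server $j$ are nonempty.

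Arrivals form independent Poisson processes with rates $\lambda_i>0$. Services at server $j$ are independent and exponential with rate $\mu_j>0$. Each customer is served by one server without interruption. The system starts empty, and routing policies may use only the past. We assume the usual stability condition

$$\sum_{i\in\mathcal A}\lambda_i<\sum_{j\in\bigcup_{i\in\mathcal A}\mathcal S_i}\mu_j\qquad\text{for all nonempty }\mathcal A\subseteq\mathcal I.\tag{2}$$

### 2.2 Optimal transport LP

Add a root node $0$, and an edge $(0j)$ for each server to carry its unused capacity. Let $\mathcal E$ be the resulting set of $L+J$ edges. A *flow* is a vector $x\in\mathbb R_{\ge0}^{\mathcal E}$ with

$$\sum_{j\in\mathcal S_i}x_{ij}=\lambda_i,\qquad x_{0j}+\sum_{i\in\mathcal C_j}x_{ij}=\mu_j.\tag{3}$$

Let $\mathcal F^\circ$ be the set of flows with all entries positive. Products such as $\theta\cdot x$ are sums over $\mathcal L$. By LP duality,

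$$\mathrm{OPT}:=\max_{x\text{ a flow}}\theta\cdot x=\min\{\lambda\cdot v+\mu\cdot w:\ v_i+w_j\ge\theta_{ij}\text{ on }\mathcal L,\ w\ge0\}.\tag{4}$$

By (2) and the max-flow min-cut theorem, there are $\varepsilon>0$ and a flow $x^0$ with $x^0_{0j}\ge\varepsilon$ for all $j$. We write

$$n=I+J,\quad\Lambda=\sum_i\lambda_i,\quad M=\Lambda+\sum_j\mu_j,\quad\delta=\min\{\varepsilon,\min_i\lambda_i\}.$$

### 2.3 Offset policies

Fix offsets $\tau\in\mathbb R_{\ge0}^{\mathcal L}$ with maximum $\tau_{\max}$. Fix also a possibly empty set $\mathcal R$ of *standby* servers, all of whose offsets are zero. The other servers are *polling* servers.

> **Algorithm 1 (offset policy).**
> 1. A type-$i$ customer arriving at time $t$ becomes eligible for server $j\in\mathcal S_i$ at time $t+\tau_{ij}$.
> 2. A server that finishes a service or a pause takes the waiting customer who first became eligible for it.
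> 3. If nobody is eligible, a polling server $j$ pauses for an $\mathrm{Exp}(\mu_j)$ time, and a standby server becomes idle.
> 4. An arriving customer who finds compatible idle standby servers goes to the one idle longest.

At time $0$, polling servers are pausing and standby servers are idle in a fixed order. The choice $\tau=0$, $\mathcal R=\mathcal J$ is FCFS–ALIS.

When $\mathcal R=\emptyset$, server $j$ inspects the queue at the points of a Poisson process of rate $\mu_j$. The waiting customers then evolve exactly as in two other models, neither of which involves pauses. For $\tau=0$ their equivalence is shown in [5].

- **Waiting lists.** Items of type $j$ arrive at rate $\mu_j$. Each goes to the customer with the highest score, waiting time minus $\tau_{ij}$, and is discarded if no score is nonnegative.
- **Delayed replication.** A copy of each type-$i$ job joins the FCFS queue of server $j$ after a delay $\tau_{ij}$. Copies have independent exponential service times, and all are cancelled when one completes.

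### 2.4 State descriptor

For the analysis, let a standby server that becomes idle *reserve* the first future compatible arrival not yet reserved. This reproduces step 4. Indeed, the longest idle server receives the first arrival compatible with it, the next server receives the first remaining arrival compatible with it, and so on.

Call a customer *selected* once taken or reserved. Within each type, customers are selected in order of arrival. The state $U(t)=(A(t),B(t))\in\mathbb R^n$ is defined as follows.

- $A_i(t)$ is $t$ minus the arrival time of the first unselected type-$i$ customer. It is negative if that customer has yet to arrive.
- $B_j(t)$ is $t$ minus the eligibility time of the customer last selected by server $j$. During a pause it is the age of that pause.

Thus a standby server is idle exactly when $B_j<0$. Initial pauses are given independent $\mathrm{Exp}(\mu_j)$ ages, which affect no decision.

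Put $m_j(a)=\max_{i\in\mathcal C_j}(a_i-\tau_{ij})$. The process $U$ is Markov. All coordinates grow at unit speed, and each server with $b_j\ge0$ *rings* at rate $\mu_j$. At a ring there are two cases.

- If $j$ is a polling server and $m_j(a)<0$, then $b_j$ is reset to $0$.
- Otherwise $j$ selects the type $i$ attaining $m_j(a)$, with ties broken by index. Then $b_j$ is reset to $m_j(a)$, and $a_i$ drops by an independent $\mathrm{Exp}(\lambda_i)$ amount.

The drop is the next type-$i$ interarrival time, which no earlier selection has used. These moves preserve the polyhedron

$$P_\tau=\{(a,b):\ a_i-b_j\le\tau_{ij}\text{ for }(ij)\in\mathcal L,\ \ b_j\ge0\text{ for }j\notin\mathcal R\}.$$

## 3 Stationary distribution

Write $y^\pm=\max(\pm y,0)$, and define

$$G(a,b)=\sum_j\mu_jb_j^+-\sum_i\lambda_ia_i,\qquad Z(\tau)=\int_{P_\tau}e^{-G(u)}\,du.$$

The integral is defined for every $\tau\in\mathbb R^{\mathcal L}$. Theorem 1 is proven in Appendix A.

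**Theorem 1.** *Assume (2). Then $Z$ is finite, and every offset policy has the following properties.*

*(a) The process $U$ has a unique invariant law $\gamma$, with density $e^{-G}/Z(\tau)$ on $P_\tau$.*

*(b) Starting from the empty system, the matching rates exist and satisfy*

$$x_{ij}(\tau):=\lim_{t\to\infty}\frac{\mathbb ED_{ij}(t)}t=\frac{\partial\ln Z}{\partial\tau_{ij}}(\tau).$$

*(c) In stationarity, the selection times of the different types form independent Poisson processes with rates $\lambda_i$. Their history up to time $t$ is independent of $U(t)$.*

**From here on we take $\mathcal R=\emptyset$, except in Appendix A.**

Let $\theta_i^*=\max_{j\in\mathcal S_i}\theta_{ij}$ and $\tau^\beta_{ij}=\beta(\theta_i^*-\theta_{ij})$. For these offsets, the substitution

$$v=\theta^*-a/\beta,\qquad w=b/\beta\tag{5}$$

turns $\gamma$ into the law (1).

### 3.1 Performance measures

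Let $Q_i$ be the stationary number of waiting type-$i$ customers, and $W_i$ the stationary waiting time of such a customer. Write $Z_\lambda$ to show the dependence of $Z$ on the arrival rates, and $\mathbf e_i$ for a unit vector.

**Corollary 1.** *For $z\in(0,1]^I$ and $0\le s<\lambda_i$,*

$$\mathbb E\prod_iz_i^{Q_i}=\frac{Z_{(z_i\lambda_i)_i}}{Z_\lambda}\prod_iz_i,\qquad\mathbb Ee^{-sW_i}=\Big(1-\frac s{\lambda_i}\Big)\frac{Z_{\lambda-s\mathbf e_i}}{Z_\lambda}.$$

*In particular, $\mathbb EQ_i=\lambda_i\mathbb EW_i=1+\lambda_i\mathbb EA_i$, where $\mathbb EA_i=\partial\ln Z/\partial\lambda_i$.*

The bases of the LP are the spanning trees $\mathcal T$ of the rooted graph. After deleting the root, these are the spanning forests of [1, Lemmas 1 and 2]. Let $x^{\mathcal T}$ be the solution of (3) supported on $\mathcal T$, which may have negative entries.

For almost every $\tau$, exactly $n$ constraints are tight at each vertex of $P_\tau$, and they form such a tree. Let $\mathfrak T(\tau)$ be the set of these trees.

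**Corollary 2.** *For such $\tau$, suppose that $x_e^{\mathcal T}\ne0$ whenever $e\in\mathcal T\in\mathfrak T(\tau)$. Then*

$$Z(\tau)=\sum_{\mathcal T\in\mathfrak T(\tau)}\omega_{\mathcal T},\qquad x(\tau)=\frac1{Z(\tau)}\sum_{\mathcal T\in\mathfrak T(\tau)}\omega_{\mathcal T}\,x^{\mathcal T},\qquad\omega_{\mathcal T}=\frac{\exp(\tau\cdot x^{\mathcal T})}{\prod_{e\in\mathcal T}x_e^{\mathcal T}}.$$

Both corollaries are proven in Appendix E.

### 3.2 Proof outline

*Step 1. Rings move the state onto facets.* A ring lowers $b_j$ until a constraint is tight. Integrating out $b_j$ shows that the resulting flux onto each facet has density $e^{-G}/Z$.

*Step 2. Interarrival times move it back.* The facets of the lines at type $i$ form the upper boundary of $P_\tau$ in direction $a_i$. An exponential drop from this boundary produces exactly the measure $\lambda_i\gamma$.

*Step 3. The drift balances the jumps.* Along the drift, mass is lost relative to $\gamma$ at the constant rate $\Lambda$. Step 2 supplies the same amount.

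## 4 Performance of offset policies

### 4.1 Matching rates and payoff

Call offsets *normalized* if $\min_{j\in\mathcal S_i}\tau_{ij}=0$ for every $i$. Theorem 2 is proven in Appendix B.

**Theorem 2.**

*(a) The function $\ln Z$ is concave. The map $\tau\mapsto x(\tau)$ is a bijection from the normalized offsets onto $\mathcal F^\circ$. The offsets that realize $x\in\mathcal F^\circ$ maximize $\ln Z(\tau)-\tau\cdot x$.*

*(b) The payoff rate $\theta\cdot x(\tau^\beta)$ is nondecreasing in $\beta$, and*

$$\mathrm{OPT}-\theta\cdot x(\tau^\beta)\le I/\beta.$$

*(c) Suppose that the dual in (4) has a unique solution, and that its objective at every other vertex is at least $\mathrm{OPT}+\Delta$, with $\Delta>0$. Then*

$$\mathrm{OPT}-\theta\cdot x(\tau^\beta)\le\frac n\beta\,\mathbb P\big(\mathrm{Poisson}(\beta\Delta)\le n\big).$$

*(d) For all offsets, $\mathbb EW_i\le(n+1+M\tau_{\max})/\delta$.*

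Thus $\beta$ moves the payoff monotonically from its FCFS value to the LP optimum, while waiting times grow at most linearly. Part (a) also covers nonlinear objectives, such as prescribed server loads or fair shares.

### 4.2 Comparison with arbitrary policies

Random routing also realizes every $x\in\mathcal F^\circ$, but its queues blow up as soon as one server is nearly saturated. Under an offset policy, long queues occur only when the rates force them on every policy, up to the factor below. The proof is in Appendix C.

**Theorem 3.** *Consider any routing policy, and let $X_i(t)$ be its number of type-$i$ customers in the system. Suppose that the limits $x_{ij}=\lim_t\mathbb ED_{ij}(t)/t$ exist and that*

$$N:=\liminf_{t\to\infty}\frac1t\int_0^t\sum_i\mathbb EX_i(s)\,ds<\infty.$$

*Then $\rho:=\max_j\sum_{i\in\mathcal C_j}x_{ij}/\mu_j<1$. There is an offset policy on the lines with $x_{ij}>0$ that has exactly the same matching rates and satisfies*

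$$\mathbb EQ_i\le1+e\,(L+J)(N+1)\ln\frac e{1-\rho}\qquad\text{for all }i\in\mathcal I.$$

### 4.3 Finite-time behavior

Let $r$ be the smallest of all the rates $\lambda_i$ and $\mu_j$. Theorem 4 is proven in Appendix D.

**Theorem 4.** *There is a universal constant $C$ with the following property. Put*

$$T=\frac{CI^2\Lambda^2(n+M\tau_{\max})^2}{r\delta^2},\qquad H=M\tau_{\max}+n\ln\frac{2nM}\delta.$$

*Starting from the empty system, for all $t\ge0$ and $(ij)\in\mathcal L$,*

$$\sup_E|\mathbb P(U(t)\in E)-\gamma(E)|\le e^{(H-t/T)/2},\qquad|\mathbb ED_{ij}(t)-t\,x_{ij}(\tau)|\le1+\mu_jT(H+2).$$

The order $\delta^{-2}$ in $T$ is already attained by the $M/M/1$ queue in heavy traffic. At $\tau=0$, the theorem applies to the FCFS matching queue and the redundancy system on any graph.

### 4.4 Discussion

**Scope.** The product form uses exponential server-dependent services, service in order of eligibility, and pauses at servers with nonzero offsets. It does not cover the policy of [9]. Theorem 3 accounts for the cost of pausing, since the competing policy need not pause. We do not claim that its factor is sharp. Theorem 4 is not proven for standby servers.

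**Learning.** We prove no new regret bound. If the offsets $\tau^\beta$ are computed from an estimate $\hat\theta$, the system is stable whatever the estimate is. Applying Theorem 2(b) to $\hat\theta$ bounds the loss in payoff rate by $I/\beta+2\Lambda\|\theta-\hat\theta\|_\infty$.

## 5 Numerical results

We evaluate the small example of [1] in closed form. It has $\lambda=(10,10)$, $\mu=(15,12)$ and $(\theta_{11},\theta_{12},\theta_{21},\theta_{22})=(0.4,0.1,0.3,0.01)$, so $\mathrm{OPT}=5.55$.

Use the lines $(11)$, $(21)$ and $(22)$, with offsets $0$, $0$ and $\tau>0$. The polyhedron has two vertices. Corollaries 1 and 2 give

$$Z=\frac{e^{5\tau}}{1750}-\frac1{6000},\qquad x_{01}=\frac{35}{24e^{5\tau}-7},$$

$$\mathbb E(Q_1+Q_2)=2+\Big(1+\frac{x_{01}}5\Big)\Big(20\tau-\frac17\Big)+\frac{6x_{01}}5.$$

The payoff rate is $5.55-0.29x_{01}$. As $\tau\downarrow0$, the mean queue tends to $4.269$, which agrees with the redundancy formula of [4]. The table includes customers in service.

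| Offset $\tau$ | Payoff rate | Mean population, offset policy | Mean population, random routing with the same rates |
|---|---|---|---|
| $\frac15\ln\frac{77}{24}\approx0.233$ | 5.405 | 9.0 | 29.8 |
| $1$ | 5.547 | 23.3 | 1523 |

The first row has exactly the rates of the oracle policy in [1]. In the second row, the offset policy has both a higher payoff and a smaller population than that oracle.

## Appendix A. Proof of Theorem 1

Here $\mathcal R$ is any admissible set of standby servers.

*Integrability.* For $\tau\ge0$ and $u=(a,b)\in P_\tau$, equation (3) gives

$$G(u)+\tau\cdot x^0=\sum_{(ij)\in\mathcal L}x^0_{ij}(b_j^+-a_i+\tau_{ij})+\sum_jx^0_{0j}b_j^+\ge\sum_i\lambda_ia_i^-+\varepsilon\sum_jb_j^+.$$

On each line, $a_i^+\le b_j^++\tau_{\max}$ and $b_j^-\le a_i^-+\tau_{\max}$. Since $\Lambda+\delta\le M$, it follows that

$$G(u)\ge\delta\|u\|_\infty-M\tau_{\max},\qquad Z(\tau)\le e^{M\tau_{\max}}\,n!\,(2/\delta)^n.\tag{6}$$

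The set $P_\tau$ increases with $\tau$, so $Z$ is finite everywhere. Let $p$ be the density $e^{-G}/Z$ on $P_\tau$, and $\gamma$ its law.

*Facet measures.* Define the slack functions

$$s_{ij}(u)=b_j-a_i+\tau_{ij},\qquad s_{0j}(u)=b_j\quad(j\notin\mathcal R).$$

For an edge $e$ at server $j$, parametrize the facet $P_\tau\cap\{s_e=0\}$ by all coordinates except $b_j$. Let $\sigma_e$ be the measure on this facet with density $p$ in those coordinates. For a line $e=(ij)$, we may equally omit $a_i$ in place of $b_j$, because the Jacobian is one. Distinct facets overlap in null sets.

*Step 1.* Fix all coordinates except $b_j$, and let $\ell$ be the least feasible value of $b_j$. It equals $m_j(a)^+$ for a polling server and $m_j(a)$ for a standby server. A ring resets $b_j$ to $\ell$, and

$$\int_{\ell^+}^\infty\mu_je^{-\mu_jb}\,db=e^{-\mu_j\ell^+}.$$

So resetting $b_j$ maps the ring measure $\mu_j\mathbf 1_{\{b_j\ge0\}}\gamma$ to $\sum_{e\ni j}\sigma_e$. The part $\sigma_{ij}$ corresponds to selecting type $i$, and $\sigma_{0j}$ to starting a pause. Given the point on the facet, the old value of $b_j$ is $\ell^+$ plus an $\mathrm{Exp}(\mu_j)$ variable.

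*Step 2.* Fix all coordinates except $a_i$. Its feasible values are $a_i\le h_i:=\min_{j\in\mathcal S_i}(b_j+\tau_{ij})$. The measure $\sum_{j\in\mathcal S_i}\sigma_{ij}$ lives on $\{a_i=h_i\}$, and

$$p|_{a_i=h_i-y}=e^{-\lambda_iy}\,p|_{a_i=h_i}\qquad(y\ge0).$$

So an $\mathrm{Exp}(\lambda_i)$ drop in $a_i$ maps this measure to $\lambda_i\gamma$.

Let $K_i$ be the rate kernel of jumps that select type $i$, and $K_0$ that of jumps that start a pause. We have shown that

$$\gamma K_i=\lambda_i\gamma,\qquad\gamma K_0=\sum_{j\notin\mathcal R}\sigma_{0j}.\tag{7}$$

*Step 3.* Start $U$ from $\gamma$, and let $V_i(t)$ count type-$i$ selections in $(0,t]$. For $z\in[0,1]^I$ put

$$\nu_t(\cdot)=\mathbb E\Big[\prod_iz_i^{V_i(t)};\,U(t)\in\cdot\Big],\qquad K^z=K_0+\sum_iz_iK_i.$$

Let $S_t$ be the kernel of the drift, killed at the first ring. Decomposing at the last ring gives

$$\nu_t=\gamma S_t+\int_0^t\nu_{t-s}K^zS_s\,ds.\tag{8}$$

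Jump rates are bounded. By Gronwall's inequality in total variation, (8) has only one bounded solution.

We check that $e^{-ct}\gamma$ is a solution, where $c=\sum_i\lambda_i(1-z_i)$. By (7), $\gamma K^z=(\Lambda-c)\gamma+\sum_{j\notin\mathcal R}\sigma_{0j}$.

For $u\in P_\tau$, put $\kappa=\min_{j\notin\mathcal R}b_j$, with $\min\emptyset=\infty$. For $s\ge0$, we have $u-s\mathbf 1\in P_\tau$ exactly when $s\le\kappa$. The derivative of $G$ along the drift is the total ring rate minus $\Lambda$. Hence, for $s\le\kappa$,

$$p(u-s\mathbf 1)\,\mathbb P(\text{no ring on the way from }u-s\mathbf 1\text{ to }u)=p(u)e^{-\Lambda s}.$$

Mass started on the facets $\{b_j=0\}$ reaches $u$ after time $\kappa$, and the corresponding change of variables has Jacobian one. With $\nu_s=e^{-cs}\gamma$, the right side of (8) therefore has density $p(u)$ times

$$e^{-\Lambda t}\mathbf 1_{\{t\le\kappa\}}+\int_0^{t\wedge\kappa}(\Lambda-c)e^{-c(t-s)-\Lambda s}\,ds+e^{-c(t-\kappa)-\Lambda\kappa}\mathbf 1_{\{\kappa<t\}}=e^{-ct}.$$

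Thus $\nu_t=e^{-ct}\gamma$. Taking $z=\mathbf 1$ proves invariance. General $z$ shows that the $V_i(t)$ are independent Poisson variables with means $\lambda_it$, independent of $U(t)$. Applying the Markov property on successive intervals proves (c).

*Uniqueness.* From any state $u$, the following sequence has positive probability:

1. The arrivals recorded in $u$ take place.
2. Arrivals stop until the system is empty.
3. New arrivals occupy all standby servers.
4. These servers finish in the initial order, with no further arrivals.

So at some integer time $k_u$ the system is, with positive probability, in its initial configuration with fresh Poisson arrivals ahead. Only the ages of the pauses may differ, and each is erased at that server's next ring.

Let $\eta$ be the law of $U(1)$ from the initial configuration, restricted to the event that every polling server rings in $[0,1]$. The law of $U(k_u+1)$ started from $u$ dominates a positive multiple of $\eta\ne0$. Hence $\eta$ is absolutely continuous with respect to every invariant law. Distinct ergodic laws are mutually singular, so $\gamma$ is the only invariant law and is ergodic. This proves (a).

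*Matching rates.* For the empty system, the coordinates of $U(0)$ are the negatives of distinct arrival times and the independent pause ages. So $U(0)$ has a density on $P_\tau$, and the ergodic theorem applies to it.

Selections on line $(ij)$ have a bounded intensity whose $\gamma$-mean is the total mass $|\sigma_{ij}|$. Their number differs from $D_{ij}(t)$ by at most one. Thus $x_{ij}(\tau)=|\sigma_{ij}|$.

Integrating out $b$ gives

$$Z(\tau)=\int_{\mathbb R^I}e^{\lambda\cdot a}\prod_j\frac{\psi_j(\mu_jm_j(a))}{\mu_j}\,da.$$

Here $\psi_j(y)=e^{-y}$ for $y\ge0$. For $y<0$, it equals $1$ at a polling server and $1-y$ at a standby server. Each $\ln\psi_j$ is $1$-Lipschitz. By dominated convergence, $Z$ is continuously differentiable and we may differentiate under the integral.

Differentiating in $\tau_{ij}$ replaces the $j$th factor by $e^{-\mu_jm_j(a)^+}$ on the set where $j$ would select $i$, and by zero elsewhere. The result is $Z|\sigma_{ij}|$. This proves (b). ∎

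## Appendix B. Proof of Theorem 2

We use two published facts.

- Marginals of log-concave functions are log-concave [18].
- Let $f,g,h\ge0$ have positive finite integrals and satisfy $h(\frac{u+u'}2)^2\ge f(u)g(u')$ for all $u,u'$. If $(\int h)^2=\int f\int g$, then $g$ is almost everywhere a constant multiple of a translate of $f$ [19].

*Proof of (a).* The function $(\tau,u)\mapsto e^{-G(u)}\mathbf 1_{\{u\in P_\tau\}}$ is log-concave, so $\ln Z$ is concave.

By Steps 1 and 2 of Appendix A, the masses $x_e(\tau)=|\sigma_e|$, $e\in\mathcal E$, satisfy (3). Each constraint can be made tight while all others are strict, by taking the remaining $b$-coordinates large and the remaining $a$-coordinates very negative. So all masses are positive, and $x(\tau)\in\mathcal F^\circ$.

For surjectivity, fix $x\in\mathcal F^\circ$ with smallest entry $x_{\min}$. By (3),

$$G(u)+\tau\cdot x=\sum_{e\in\mathcal E}x_es_e(u).\tag{9}$$

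Let $\tau$ be normalized, and for each $i$ choose $k$ with $\tau_{ik}=0$. On $P_\tau$ we have $a_i=s_{0k}-s_{ik}$ and $\tau_{ij}=s_{ij}-b_j+a_i\le s_{ij}+s_{0k}$. Hence $\sum_es_e\ge\max(\|u\|_\infty,\tau_{\max})$, and

$$Z(\tau)e^{-\tau\cdot x}\le e^{-x_{\min}\tau_{\max}/2}\int_{\mathbb R^n}e^{-x_{\min}\|u\|_\infty/2}\,du.$$

So the left side attains a maximum over the normalized offsets. It is unchanged when a constant is added to all offsets of one type, as translating $a_i$ shows. The maximum is therefore global on $\mathbb R^{\mathcal L}$. The gradient vanishes there, which gives $x(\tau)=x$.

For injectivity, let $\tau,\tau'$ be normalized with $x(\tau)=x(\tau')$. The concave function $\ln Z$ is then affine between them, so $Z(\frac{\tau+\tau'}2)^2=Z(\tau)Z(\tau')$. By the second fact, $P_{\tau'}$ is a translate of $P_\tau$.

Every constraint is attained. The constraints $b_j\ge0$ therefore force the translation in $b$ to vanish, and then $\tau'_{ij}-\tau_{ij}$ depends only on $i$. Normalization gives $\tau'=\tau$.

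*Proof of (d).* For $s>0$, scaling gives $\int_{P_\tau}e^{-sG}=s^{-n}Z(s\tau)$. Differentiating at $s=1$ yields

$$\mathbb EG(U)=n-\tau\cdot x(\tau).\tag{10}$$

Combined with (6), this gives

$$\mathbb E\|U\|_\infty\le(n+M\tau_{\max})/\delta.\tag{11}$$

Now use $\mathbb EW_i=1/\lambda_i+\mathbb EA_i$ from Corollary 1.

*Proof of (b).* The derivative of $\beta\mapsto\ln Z(\tau^\beta)$ is $\lambda\cdot\theta^*-\theta\cdot x(\tau^\beta)$. Concavity gives the monotonicity.

In the coordinates (5), let $Y=\beta(\lambda\cdot v+\mu\cdot w-\mathrm{OPT})$, which is nonnegative on the polyhedron. Equation (10) becomes

$$\mathrm{OPT}-\theta\cdot x(\tau^\beta)=(n-\mathbb EY)/\beta.\tag{12}$$

Lowering every $B_j$ to $m_j(A)^+$ preserves feasibility. It reduces $Y$ by $\sum_j\mu_j(B_j-m_j(A)^+)$, which has mean $J$. Hence $\mathbb EY\ge J$, and (b) follows from (12).

*Proof of (c).* The polyhedron lies inside its tangent cone at the optimal vertex. Each edge leaving that vertex extends at least to the level $Y=\beta\Delta$. By convexity, the polyhedron and the cone coincide up to that level.

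The cone's slice at level $y$ has finite volume proportional to $y^{n-1}$. So $Y$ has density proportional to $y^{n-1}e^{-y}h(y)$, where $0\le h\le1$ and $h=1$ on $[0,\beta\Delta]$. Therefore

$$\mathbb EY\ge\frac1{(n-1)!}\int_0^{\beta\Delta}y^ne^{-y}\,dy=n\,\mathbb P(\mathrm{Poisson}(\beta\Delta)>n).$$

Substituting this into (12) completes the proof. ∎

## Appendix C. Proof of Theorem 3

We bound the queues of both policies through the same shortest-path distance.

*The rates form a flow.* We have $\mathbb EX_i(t)/t\to\lambda_i-\sum_jx_{ij}$, and this limit is zero because $N<\infty$. Put $x_{0j}=\mu_j-\sum_ix_{ij}$.

Let $c_j(t)$ be the type in service at server $j$, with $c_j(t)=0$ if there is none. For $z\in\mathbb R_{\ge0}^I$, put $z_0=0$ and

$$\Phi(t)=\prod_i(1+z_i)^{-X_i(t)}\in(0,1].$$

Write $\langle\cdot\rangle$ for the limit of $t^{-1}\int_0^t\mathbb E(\cdot)\,ds$ along a sequence of times that realizes $N$. Pass to a subsequence on which the finitely many averages below converge.

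For $(ij)\in\mathcal E$, including $i=0$, we have $\mu_j\langle\mathbf 1_{\{c_j=i\}}\rangle=x_{ij}$. Define $y_{ij}=\mu_j\langle\Phi\mathbf 1_{\{c_j=i\}}\rangle$. Then

$$0\le y_{ij}\le x_{ij},\qquad\sum_{i\in\mathcal C_j\cup\{0\}}y_{ij}=\mu_j\langle\Phi\rangle,\qquad\langle\Phi\rangle\ge(1+\max_iz_i)^{-N}.\tag{13}$$

The last bound is Jensen's inequality. Since $\Phi$ is bounded, its average drift is zero:

$$\sum_{(ij)\in\mathcal E}y_{ij}z_i=\langle\Phi\rangle\sum_i\frac{\lambda_iz_i}{1+z_i}.\tag{14}$$

Suppose that $x_{0j}=0$ for some $j$. Take $z_i=\zeta>\Lambda/\mu_j$ for all types. The left side of (14) is at least $\mu_j\zeta\langle\Phi\rangle$, and the right side is at most $\Lambda\langle\Phi\rangle$. This contradicts $\langle\Phi\rangle>0$. Hence $\rho<1$.

*Lower bound for the given policy.* Give each edge with $x_e>0$ the length $1/x_e$. Let $d_k$ be the distance from node $k$ to the root.

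Assign arbitrary values $z_j$ to the server nodes as well. Subtract (14) from the identity $\langle\Phi\rangle\sum_{\mathcal E}x_{ij}z_i=\langle\Phi\rangle\sum_i\lambda_iz_i$. By (13), the numbers $\langle\Phi\rangle x_{ij}-y_{ij}$ sum to zero at each server and are at most $x_{ij}$ in absolute value. Therefore

$$\langle\Phi\rangle\sum_i\frac{\lambda_iz_i^2}{1+z_i}=\sum_{(ij)\in\mathcal E}\big(\langle\Phi\rangle x_{ij}-y_{ij}\big)(z_i-z_j)\le\sum_{(ij)\in\mathcal E}x_{ij}|z_i-z_j|.$$

Fix a type $h$, and take $z_k=\min(d_k,d_h)/(d_h(N+1))$ at every node $k$. Each term on the right is at most $1/(d_h(N+1))$. The left side is at least

$$\frac{\lambda_h}{(N+1)^2}\Big(1+\frac1{N+1}\Big)^{-(N+1)}\ge\frac{\lambda_h}{e(N+1)^2}.$$

Consequently,

$$\lambda_hd_h\le e\,(L+J)(N+1).\tag{15}$$

*Upper bound for the offset policy.* Delete the unused lines and servers. The remaining network satisfies (2), and $x$ is a strictly positive flow on it. Theorem 2(a) gives normalized offsets with rates $x$.

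We use two facts from [20, Section 5]. If a real variable $\xi$ has a log-concave density and standard deviation $\varsigma$, then its density is at most $1/\varsigma$, and

$$\mathbb P(|\xi-\mathbb E\xi|>t\varsigma)\le e^{1-t}\qquad(t\ge0).$$

The density of $s_e(U)$ is obtained by integrating $p$ over the slices parallel to facet $e$. It is log-concave on $[0,\infty)$ and equals $|\sigma_e|=x_e$ at zero. Its essential supremum is therefore at least $x_e$. So $s_e(U)$ has standard deviation at most $1/x_e$.

Up to a constant, $A_i$ is a signed sum of the slacks along any path from $i$ to the root. Its standard deviation is thus at most $d_i$.

Choose $j$ with $\tau_{ij}=0$. Then

$$\mathbb P(A_i<0)\ge\mathbb P(m_j(A)<0)=x_{0j}/\mu_j\ge1-\rho.$$

The variable $A_i$ is log-concave, so the tail bound gives $\mathbb EA_i\le d_i\ln(e/(1-\rho))$. Combine this with $\mathbb EQ_i=1+\lambda_i\mathbb EA_i$ and (15). ∎

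## Appendix D. Proof of Theorem 4

Expectations and variances are under $\gamma$ until Step 4. The letter $C$ denotes universal constants.

*Step 1. The jumps control conditional variances.* Let $K=K_0+\sum_iK_i$. For bounded measurable $\varphi$, put

$$\mathcal D(\varphi)=\iint(\varphi(u')-\varphi(u))^2K(u,du')\,\gamma(du).$$

Let $\mathcal V_k$ be the mean conditional variance of $\varphi(U)$ given all coordinates except the $k$th, and let $\mathcal V=\sum_k\mathcal V_k$.

By Appendix A, each jump passes through a point of a facet. Given that point, the states before and after the jump are independent. The state before has the conditional law of $\gamma$ along $b_j$. For a type-$i$ selection, the state after has the conditional law of $\gamma$ along $a_i$.

For independent variables, $\mathbb E(\xi-\xi')^2\ge\operatorname{Var}\xi+\operatorname{Var}\xi'$. Integrating this against the facet measures gives

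$$\mathcal D(\varphi)\ge\sum_i\lambda_i\mathcal V_i+\sum_j\mu_j\mathcal V_j\ge r\mathcal V.\tag{16}$$

*Step 2. Conditional variances control the variance.* Let $g(a)=\mathbb E(\varphi(U)\mid A=a)$. Given $A$, the $B_j$ are independent. The Efron–Stein inequality gives $\mathbb E(\varphi(U)-g(A))^2\le\mathcal V$.

The polyhedron is closed under lowering $a$. Hence, for $y\in[0,1/\Lambda]^I$,

$$(A-y,B)\text{ has density at most }e^{\lambda\cdot y}p\le e\,p.\tag{17}$$

Let $0\le s\le1/\Lambda$ and $U'=(A-s\mathbf e_i,B)$. By (17),

$$\mathbb E(\varphi(U')-g(A-s\mathbf e_i))^2\le e\mathcal V.$$

Compare both $\varphi(U)$ and $\varphi(U')$ with the conditional mean of $\varphi$ along $a_i$. This gives $\mathbb E(\varphi(U)-\varphi(U'))^2\le2(1+e)\mathcal V_i$. By the triangle inequality in $L^2$,

$$\mathbb E(g(A)-g(A-s\mathbf e_i))^2\le C\mathcal V.\tag{18}$$

Let $\bar g(a)$ be the average of $g(a-y)$ over $y\in[0,1/\Lambda]^I$. This function is Lipschitz. Almost everywhere, $\partial_i\bar g(a)$ is $\Lambda$ times the average of $g(a-y)-g(a-y-\mathbf e_i/\Lambda)$ over the face $y_i=0$. By (17) and (18),

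$$\mathbb E|\nabla\bar g(A)|^2\le CI\Lambda^2\mathcal V,\qquad\mathbb E(g(A)-\bar g(A))^2\le CI^2\mathcal V.$$

The second bound follows by changing one coordinate at a time.

Put $\Sigma=\sum_i\operatorname{Var}A_i$. A log-concave vector $A$ satisfies $\operatorname{Var}f(A)\le C\Sigma\,\mathbb E|\nabla f(A)|^2$ for every Lipschitz $f$ [21, 22]. Apply this to $\bar g$.

Given the other coordinates, $A_i$ is a constant minus an $\mathrm{Exp}(\lambda_i)$ variable. So $\operatorname{Var}A_i\ge\lambda_i^{-2}$ and $I\le\Lambda^2\Sigma$. Collecting the bounds gives

$$\operatorname{Var}\varphi\le CI\Lambda^2\Sigma\,\mathcal V.$$

The density bound quoted in Appendix C implies $\mathbb E|A_i|\ge\frac14\sqrt{\operatorname{Var}A_i}$. By (11), $\Sigma\le16I(n+M\tau_{\max})^2/\delta^2$. Together with (16), this yields

$$\operatorname{Var}\varphi\le T\,\mathcal D(\varphi).\tag{19}$$

*Step 3. Exponential decay.* Let $\mathcal P_t$ be the semigroup of $U$. The process $s\mapsto\mathcal P_{t-s}\varphi(U(s))$ is a bounded martingale. It is continuous between rings, because the probability of a ring in time $h$ is at most $Mh$.

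Its mean squared increment is at least the expected sum of its squared jumps. Hence

$$\operatorname{Var}\varphi-\operatorname{Var}\mathcal P_t\varphi\ge\int_0^t\mathcal D(\mathcal P_s\varphi)\,ds.$$

Put $F(t)=\operatorname{Var}\mathcal P_t\varphi$, which is nonincreasing. By (19) and the semigroup property, $F(t)\ge(1+h/T)F(t+h)$. Iterating and letting $h\downarrow0$ gives $F(t)\le e^{-t/T}F(0)$.

*Step 4. The empty start.* The initial density is $e^{-G}\prod_i\lambda_i\prod_j\mu_j$ on $\{a<0,\ b\ge0\}$. By (6), it is at most $M^nZp\le e^Hp$. For any measurable set $E$, the Cauchy–Schwarz inequality gives

$$|\mathbb P(U(t)\in E)-\gamma(E)|\le\big(e^H\operatorname{Var}\mathcal P_t\mathbf 1_E\big)^{1/2}\le e^{(H-t/T)/2}.$$

The intensity of selections on line $(ij)$ is $\mu_j$ times the indicator of a set, and its stationary mean is $x_{ij}(\tau)$. Selections and departures differ by at most one. The second claim now follows from

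$$\int_0^\infty\min\{1,e^{(H-t/T)/2}\}\,dt=T(H+2).\qquad∎$$

## Appendix E. Remaining proofs

### E.1 Proof of Corollary 1

Given the state, the arrivals after the first unselected customer of each type are independent Poisson processes. So $Q_i$ is $1+\mathrm{Poisson}(\lambda_iA_i)$ if $A_i>0$, and zero otherwise. Its conditional generating function is $z_ie^{\lambda_i(z_i-1)A_i}$ in the first case and $1$ in the second.

Given $B$, the $A_i$ are independent, and each is $h_i\ge0$ minus an $\mathrm{Exp}(\lambda_i)$ variable. Conditioned also on $A_i<0$, the variable $-A_i$ is $\mathrm{Exp}(\lambda_i)$. On that event, $z_ie^{\lambda_i(z_i-1)A_i}$ therefore has conditional mean $1$. Thus

$$\mathbb E\prod_iz_i^{Q_i}=\mathbb E\prod_iz_ie^{\lambda_i(z_i-1)A_i},$$

which is the first formula.

By (7), the state just after a type-$i$ selection has law $\gamma$. So $A_i$ is distributed as $W_i$ minus an independent $\mathrm{Exp}(\lambda_i)$ variable. This gives the second formula. The means follow by differentiation. ∎

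### E.2 Proof of Corollary 2

We use Brion's theorem [17]. A convergent integral of the exponential of a linear form over a polyhedron without lines is the sum of the integrals over its vertex cones. Each cone integral is defined by meromorphic continuation in the linear form, and the identity holds away from the poles.

At the vertex of a tree $\mathcal T$, use the slacks $(s_e)_{e\in\mathcal T}$ as coordinates. Their matrix is the reduced incidence matrix of a tree, so the Jacobian is one. Identity (9) holds for every solution of (3), and gives

$$G=\sum_{e\in\mathcal T}x_e^{\mathcal T}s_e-\tau\cdot x^{\mathcal T}.$$

The cone therefore contributes $\omega_{\mathcal T}$. The set $\mathfrak T(\tau)$ is locally constant, so Theorem 1(b) gives the formula for $x(\tau)$. ∎
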